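# Spectral Nulls and the Exact Fading Number of a Class of Noncoherent Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noncoherent relay channel with independent, regular Rayleigh fading and peak-power constraints is studied at high signal-to-noise ratio (SNR). Its capacity is $\log\log\mathrm{SNR}+O(1)$. Koch and Kramer bounded the constant term, the fading number, using the errors $\epsilon_1^2,\epsilon_2^2,\epsilon_3^2$ in predicting the fading on the transmitter–relay, transmitter–receiver, and relay–receiver links. Suppose that $s=\epsilon_3^2/(e\epsilon_1^2)<1$. It is shown that the fading number is at least $-1-\gamma+\log(1/\epsilon_1^2)-s$, where $\gamma$ is Euler's constant. Equality holds if the relay–receiver fading spectrum has a zero of order greater than $1/s$ and $\epsilon_3^2$ lies below a threshold depending on $s$, on $\epsilon_2^2$, and on the shape of the zero. The inequality is strict if this spectrum is bounded away from zero apart from finitely many zeros of order less than $1/s$. For $\epsilon_1^2\le\epsilon_3^2$, the one-bit bound of Koch and Kramer on the loss relative to full transmitter–relay cooperation improves to $1/e$ nats, and an explicit channel attains this loss.

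## I. Introduction

In a *noncoherent* fading relay channel, a transmitter reaches a receiver both directly and through a relay, and the terminals know only the law of the link gains. The fading is *regular* if its past does not determine its present. Lapidoth and Moser [2] showed that regular fading limits capacity to $\log\log\mathrm{SNR}+O(1)$. A relay can then affect only the constant term, which is called the *fading number*.

Koch and Kramer [1] bounded the fading number of the relay channel in terms of the prediction errors of the three links. Their bounds meet when the direct link is at least as predictable as the relay–receiver link, in which case the relay is useless. They also showed that decode-and-forward comes within one bit of full transmitter–relay cooperation when the transmitter–relay link is at least as predictable as the relay–receiver link. Related work concerns the leading term of capacity, for single-hop networks with regular fading [3] and for relaying over nonregular [4] or block fading [5], [6]. We know of no published improvement of the fading-number bounds in [1].

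In this paper, we determine the fading number of a class of channels for which it lies strictly between those bounds. We give a closed-form value that is achievable for all regular spectra. Whether it can be exceeded depends on the zeros of the relay–receiver spectrum, and the critical order of a zero is $e\epsilon_1^2/\epsilon_3^2$, assumed greater than one. Above this order, the value is exact once the relay–receiver fading is sufficiently predictable. If all zeros are below this order, the value is never exact. We deduce that the one bit of [1] can be replaced by $1/e$ nats (about $0.53$ bits) and by nothing smaller.

The main work is the converse. It starts from the two cuts of Cover and El Gamal [7] and uses auxiliary output densities as in [2]. We reduce the problem to a sum of negative powers of principal minors of a Toeplitz matrix, and we show that a spectral zero can make this sum subexponential. The sum resembles the partition function of a pinning model [11], although no result from that theory is needed. The lower bound uses the decode-and-forward theorem of [1] with dependent inputs. Part of its gain comes from randomizing which terminal is louder, an idea akin to Kramer's random switching for half-duplex relays [8]. The resulting random Toeplitz submatrices are those of the Gaussian erasure channel [9].

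Sections II and III give the model and recall the known bounds. Section IV states the results, Sections V and VI prove them, and Section VII concludes. Two lemmas are proved in the appendices.

## II. Channel Model

We use the model of [1], with the noise variance normalized to one. At time $k$, the relay and the receiver observe
$$
Y_{r,k}=H_{1,k}X_k+Z_{r,k},\qquad Y_k=H_{2,k}X_k+H_{3,k}X_{r,k}+Z_k. \tag{1}
$$
Boldface denotes a sequence of length $n$. The codeword $\mathbf X$ is a function of a uniform message $M$, and $X_{r,k}$ is a function of $Y_{r,1},\dots,Y_{r,k-1}$. The inputs satisfy $|X_k|\le A$ and $|X_{r,k}|\le A_r$. The ratio $A_r/A>0$ is fixed, and $\mathrm{SNR}=A^2$.

The message, the two noise processes, and the three fading processes are mutually independent. All five processes are zero-mean, unit-variance, circularly-symmetric complex Gaussian. The noise processes are i.i.d. The fading process $\{H_{\ell,k}\}$ is stationary and ergodic, with spectral distribution function $F_\ell$ on $[-1/2,1/2]$. It is regular, meaning that its one-step prediction error satisfies
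$$
\epsilon_\ell^2=\exp\int_{-1/2}^{1/2}\log F_\ell'(\lambda)\,d\lambda>0. \tag{2}
$$

Let $K_\ell$ be the covariance matrix of $N$ consecutive samples of this process. For a matrix $K$, let $K[B]$ be the principal submatrix indexed by $B$. An empty determinant equals one. Writing a determinant as a product of conditional variances gives
$$
\epsilon_\ell^{2|B|}\le\det K_\ell[B]\le1. \tag{3}
$$
We also use Szegő's theorem [12]: for $\xi\ge0$,
$$
\lim_{N\to\infty}\frac1N\log\det(K_\ell+\xi I)=\int_{-1/2}^{1/2}\log\bigl(F_\ell'(\lambda)+\xi\bigr)\,d\lambda. \tag{4}
$$
Logarithms are natural. Entropy is denoted by $\mathsf H$ and differential entropy by $h$.

## III. Channel Capacity and Fading Number

The capacity $C$ is the supremum of the rates at which the receiver can recover $M$ with error probability vanishing as $n\to\infty$. The fading number is
$$
\chi=\limsup_{\mathrm{SNR}\to\infty}\{C-\log\log\mathrm{SNR}\}. \tag{5}
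$$
Link $\ell$ alone has fading number $\chi_\ell=-1-\gamma+\log(1/\epsilon_\ell^2)$ [2]. Theorems 1 and 2 of [1] state that
$$
\max\Bigl\{\chi_2,\ \chi_1-\log\Bigl(1+\frac{\epsilon_3^2}{\epsilon_1^2}\Bigr)\Bigr\}\le\chi\le\min\Bigl\{-2\gamma+\log\frac1{\epsilon_1^2\epsilon_2^2},\ \max\{\chi_2,\chi_3\}\Bigr\}. \tag{6}
$$
Here $\max\{\chi_2,\chi_3\}$ is the fading number under full cooperation of the transmitter and the relay.

## IV. Main Results

Define
$$
s=\frac{\epsilon_3^2}{e\,\epsilon_1^2},\qquad \chi^*=\chi_1-s=\chi_3-(s-1-\log s)\quad\text{if } s<1, \tag{7}
$$
and put $\chi^*=\chi_3$ if $s\ge1$. The small values of the relay–receiver spectrum enter through
$$
\mu(x)=\int_{-1/2}^{1/2}\frac{x\,d\lambda}{x+F_3'(\lambda)},\qquad
\psi(x)=\int_{-1/2}^{1/2}\log\Bigl(1+\frac{x}{F_3'(\lambda)}\Bigr)d\lambda=\int_0^x\frac{\mu(y)}y\,dy. \tag{8}
$$
For $0<a<1$ and $c>0$, consider the condition
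$$
\mu(x)\ge c\,x^a,\qquad 0<x\le1. \tag{9}
$$
If $F_3'(\lambda)=O(|\lambda-\lambda_0|^\alpha)$ near some $\lambda_0$, where $\alpha>1$, then (9) holds with $a=1/\alpha$. Conversely, if $F_3'$ is at least a constant times the $\alpha$-th power of the distance to a finite set, then $\mu(x)=O(x^{1/\alpha})$.

**Theorem 1 (Upper bound).** *Let $s<1$ and $0<\kappa\le1$. Put*
$$
\beta=1-s+\kappa,\qquad b=500\,\kappa^{-3}\bigl(3+\log(1/\epsilon_1)\bigr).
$$
*Then*
$$
\chi\le\chi^*+\beta\log\Bigl(1+\bigl(b^{1-s}\epsilon_3^{2s}/\epsilon_2^2\bigr)^{1/\beta}\Bigr). \tag{10}
$$
*Moreover, $\chi\le\chi^*$ if (9) holds and some $\theta$ with $a/(1-a)<\theta\le s/\beta$ satisfies*
$$
\Gamma^\beta\, b^{1-s}\,\epsilon_3^{2(s-\theta\beta)}<\epsilon_2^2,\qquad\text{where }\ \Gamma=\Bigl(\frac3c\Bigr)^{1/(1-a)}\frac{\theta}{\theta-a/(1-a)}. \tag{11}
$$

*Proof:* See Section V. ∎

**Theorem 2 (Lower bound).** *Decode-and-forward achieves $\chi\ge\chi^*$. If $s<1$, there is a constant $c_s\in(0,1)$, depending only on $s$, such that it also achieves*
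$$
\chi\ge\chi^*+c_sx^s\qquad\text{for every } x\in(0,c_s] \text{ with } \psi(x)\le c_sx^s. \tag{12}
$$
*Both bounds remain valid with a limit inferior in (5).*

*Proof:* See Section VI. ∎

For $s<1$, the decode-and-forward term in (6) is $\chi_1-\log(1+es)$, which is strictly below $\chi^*$. The upper bound in (6) is strictly above $\chi^*$. Together, Theorems 1 and 2 give our main result.

**Theorem 3 (Exact fading number).** *Let $s<1$ and assume (9). Then*
$$
C=\log\log\mathrm{SNR}-1-\gamma+\log\frac1{\epsilon_1^2}-\frac{\epsilon_3^2}{e\,\epsilon_1^2}+o(1) \tag{13}
$$
*in each of the following cases:*

1. *$s>a$ and $\epsilon_3\le\epsilon_0$, where $\epsilon_0>0$ depends only on $(a,c,s,\epsilon_2)$;*
2. *$\epsilon_3<\epsilon_2$ and $s\ge s_0$, where $s_0<1$ depends only on $(a,c,\epsilon_2,\epsilon_3)$.*

*If $s<1$ and, in place of (9), $\mu(x)=o(x^s)$ as $x\downarrow0$, then $\chi>\chi^*$ and (13) fails.*

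*Proof:* In case 1, we have $a/(1-a)<s/(1-s)$. Choose $\kappa$ and $\theta$ with $a/(1-a)<\theta<s/\beta$. Since $\epsilon_1^2=\epsilon_3^2/(es)$, the factor $b$ grows only logarithmically as $\epsilon_3\to0$. The left side of (11) therefore tends to zero.

In case 2, take $\kappa=1-s$ and $\theta=2a/(1-a)$. As $s\uparrow1$ with $\epsilon_3$ fixed, $\beta\to0$ and $b^{1-s}\to1$. The left side of (11) then tends to $\epsilon_3^2<\epsilon_2^2$. In both cases, Theorems 1 and 2 give (13).

Finally, $\mu(x)=o(x^s)$ implies $\psi(x)=o(x^s)$, so (12) applies. ∎

Thus the critical order of a spectral zero is $1/s$. Nothing is assumed about $F_1$ and $F_2$ beyond their prediction errors.

To see both regimes, let $F_3'=(1-w)f+wg$. Here $g$ is a continuous spectral density whose only zero, at $\lambda_0$, has order $\alpha>1$. The density $f$ vanishes near $\lambda_0$; it may, for instance, be Jakes' spectrum. Fix $s<1$ and $\epsilon_2$. As $w\downarrow0$, we have $\epsilon_3\to0$, while (9) holds with $a=1/\alpha$ and a fixed $c$. Hence (13) holds for all small $w>0$ if $\alpha>1/s$, and for no $w>0$ if $\alpha<1/s$.

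Case 2 does not require slow fading. For rational spectra it gives the following dichotomy.

**Corollary 1.** *Let $\{H_{3,k}\}$ have a rational (ARMA) spectral density, and let $\epsilon_3<\epsilon_2$. If the density has a zero, then (13) holds for all $s$ in some interval $[s_0,1)$. If it has none, then (13) fails for every $s<1$.*

*Proof:* A zero has order at least two, so (9) holds with $a=1/2$. Without a zero, $\mu(x)=O(x)$. ∎

We next determine the best constant in the one-bit result [1, Cor. 3].

**Corollary 2.** *If $\epsilon_1\le\epsilon_3$, then*
$$
\max\{\chi_2,\chi_3\}-\chi\le1/e.
$$
*Equality holds when the direct link is memoryless and $F_1'(\lambda)=F_3'(\lambda)=(2\cos\pi\lambda)^{60}/\binom{60}{30}$.*

*Proof:* We have $s\ge1/e$, so $\chi^*\ge\chi_3-1/e$. The inequality follows from $\chi\ge\max\{\chi_2,\chi^*\}$.

In the example, $\epsilon_2=1$, $\epsilon_1^2=\epsilon_3^2=1/\binom{60}{30}$, and $s=1/e$. For $x\le1$, the density is at most $x$ within distance $x^{1/60}/(2\pi)$ of $\pm1/2$. Hence (9) holds with $a=1/60$ and $c=1/(2\pi)$. Take $\kappa=1$ and $\theta=2/59$. The logarithms of the three factors on the left of (11) are at most $6.01$, $5.91$, and $-12.28$. Their sum is negative, so $\chi=\chi^*=\chi_3-1/e$. ∎

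Even where $\chi^*$ is not exact, it is the correct limit as the two relay links become predictable.

**Corollary 3.** *Fix $s<1$ and $\epsilon_2$, and let $\epsilon_3\to0$. Then $\chi-\chi^*\to0$, uniformly over the spectra. If $\{H_{3,k}\}$ is first-order Gauss–Markov, then*
$$
\chi-\chi^*=(\epsilon_3^2)^{\,s/(1-s)+o(1)}.
$$

*Proof:* The first claim follows from (10) and Theorem 2. Since $\kappa$ is arbitrary, (10) also gives the upper estimate in the second claim. For Gauss–Markov fading, $\int 1/F_3'\le2/\epsilon_3^2$, so $\psi(x)\le2x/\epsilon_3^2$. Now apply (12) with $x=(c_s\epsilon_3^2/2)^{1/(1-s)}$. ∎

## V. Proof of Theorem 1

At high SNR, the receiver essentially hears only the louder terminal. If this is always the relay, the best trade-off between the two hops gives $\chi^*$. A code may also let the transmitter be louder on a set $S$ of times. The choice of $S$ then carries information to the relay, and the receiver observes the transmitter directly on $S$. In return, the receiver loses the samples of $H_3$ in $S$. We bound these effects for every law of $S$, allowing for the fact that the relay can make $S$ depend on $H_1$.

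### A. Preliminaries

Fix a positive integer $N$. In this section, $o(1)$ and $O(1)$ refer to $\mathrm{SNR}\to\infty$. They may depend on $N$, on $\kappa$, and on the channel, but not on $n$ or $k$. By Fano's inequality, we may choose for each SNR a code whose length $n$ is a multiple of $N$ and for which
$$
C\le\tfrac1nI(M;\mathbf Y)+o(1). \tag{14}
$$

Put $L=\log(1+A^2+A_r^2)$, $\tau=\sqrt L$, and $\Lambda=L+\tau$. Then $\log\Lambda=\log\log\mathrm{SNR}+o(1)$. Define
$$
U_k=\log(1+|X_k|^2),\quad V_k=\log(1+|X_{r,k}|^2),\quad W_k=\log(1+|X_k|^2+|X_{r,k}|^2),
$$
all of which lie in $[0,L]$. Let
$$
S=\{k:V_k\le U_k+\tau\},\qquad T_k=\mathbf 1\{k\in S\},\qquad m=\mathbb E|S|.
$$
Call $k$ a *tie* if $|U_k-V_k|\le\tau$, and let $p$ be the expected fraction of ties.

The variable $\Omega=(M,\mathbf H_1,\mathbf Z_r)$ determines $\mathbf X$, $\mathbf Y_r$, $\mathbf X_r$, and $S$. It is independent of $(\mathbf H_2,\mathbf H_3,\mathbf Z)$. Put
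$$
G_k=Y_{r,k}e^{-U_k/2},\qquad G_k'=Y_ke^{-W_k/2}.
$$
Given $M$, the vector $\mathbf G$ is circularly-symmetric Gaussian with unit variances, and each entry has variance at least $\epsilon_1^2$ given its predecessors. The same holds for $\mathbf G'$ given $\Omega$, with $\epsilon^2=\min\{\epsilon_2^2,\epsilon_3^2\}$ in place of $\epsilon_1^2$. Write
$$
\tilde U_k=\log|Y_{r,k}|^2=U_k+\log|G_k|^2,\qquad \tilde W_k=\log|Y_k|^2=W_k+\log|G'_k|^2.
$$
Both $\log|G_k|^2$ and $\log|G_k'|^2$ have mean $-\gamma$ and mean absolute value at most $2$. Polar coordinates give
$$
h(Y)\le h(\log|Y|^2)+\mathbb E\log|Y|^2+\log\pi, \tag{15}
$$
with equality for circularly-symmetric $Y$. We also use the conditional and vector forms of (15).

**Lemma 1.** *Let $0\le U\le V$ be bounded random variables, and let $\Theta$ be integrable, with arbitrary dependence among the three. If $\eta>0$ and $\tau>(\eta-1)^2$, then*
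$$
h(U+\Theta\mid V)\le\mathbb E\bigl[\eta\log(V+\tau)+(1-\eta)\log(U+\tau)\bigr]-\log\eta+\frac{2\eta+\mathbb E|\Theta|}{\sqrt\tau}.
$$

*Proof:* Let $\bar u$ be the point of $[0,v]$ nearest to $u$, and put $g_v(u)=(\bar u+\tau)^{\eta-1}e^{-|u-\bar u|/\sqrt\tau}$. Then $\log g_v$ is $\tau^{-1/2}$-Lipschitz, and $\int g_v\le(v+\tau)^\eta(1/\eta+2/\sqrt\tau)$. Substitute these facts into
$$
h(U+\Theta\mid V)\le\mathbb E\Bigl[\log\int g_V-\log g_V(U+\Theta)\Bigr]. \qquad\blacksquare
$$

We shall apply Lemma 1 conditionally on an event and on its complement. After averaging, the last term is $o(1)$.

For any finite-valued $B$, we have $h(\mathbf Y_r)=I(B;\mathbf Y_r)+h(\mathbf Y_r\mid B)$. Since $V_k$ is a function of the relay's past observations, $h(\mathbf Y_r\mid B)\le\sum_kh(Y_{r,k}\mid V_k,B)$. Also, $h(\mathbf Y_r\mid M)\ge\sum_k\mathbb EU_k+n\log(\pi e\epsilon_1^2)$. Hence (15) yields
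$$
I(M;\mathbf Y_r)\le n\chi_1+I(B;\mathbf Y_r)+\sum_kh(\tilde U_k\mid V_k,B). \tag{16}
$$
The cut around the transmitter gives
$$
I(M;\mathbf Y)\le I(M;\mathbf Y_r)+I(\Omega;\mathbf Y\mid\mathbf Y_r). \tag{17}
$$
To bound the last term, we use the side information $Q_k=\lfloor\log|G_k|^2\rfloor$. The pair $(\mathbf Y_r,Q_k)$ determines $\hat W_k=\log(e^{\tilde U_k-Q_k}+|X_{r,k}|^2)$, and
$$
\mathbb E\bigl[|Y_k|^2\bigm|\Omega\bigr]=e^{W_k}\le e^{\hat W_k}\le e^{W_k+1}. \tag{18}
$$

### B. Upper bound on the fraction of ties

Apply (16) with $B$ the set of ties, so that $I(B;\mathbf Y_r)\le n\log2$. At a tie, $U_k-V_k+\tau\in[0,2\tau]$. At other times, we use $U_k\in[0,L]$. Lemma 1 with $\eta=1$ gives
$$
\tfrac1nI(M;\mathbf Y_r)\le p\log(3\tau)+(1-p)\log\Lambda+O(1)=(1-p/2)\log L+O(1).
$$
By (18) and the Gaussian maximum-entropy bound,
$$
I(\Omega;\mathbf Y\mid\mathbf Y_r)\le\mathsf H(\mathbf Q)+\sum_kh(Y_k\mid\mathbf Y_r,\mathbf Q)-h(\mathbf Y\mid\Omega)\le n\bigl(\mathsf H(Q_1)+\log(e/\epsilon^2)\bigr).
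$$
Here $\mathsf H(Q_1)$ is a finite absolute constant. The direct link alone achieves $\log L-O(1)$. Thus (14) and (17) imply
$$
p=O(1/\log L)=o(1). \tag{19}
$$

### C. Upper bounds on the two cuts

Divide time into $n/N$ blocks of length $N$. Let $S_j\subseteq\{1,\dots,N\}$ record the part of $S$ in block $j$. For $B\subseteq\{1,\dots,N\}$, put
$$
D(B)=\epsilon_3^{-2N}\det K_3[B^c],\qquad\text{and let}\quad \bar D=\sum_j\mathbb E\log D(S_j).
$$

Given $\Omega$, the mutual information between one block of $\mathbf Y$ and the earlier blocks is at most that between one block of $(\mathbf H_2,\mathbf H_3)$ and its infinite past. The latter equals
$$
N\Delta_N=\sum_{\ell=2,3}\bigl(\log\det K_\ell-N\log\epsilon_\ell^2\bigr),
$$
and $\Delta_N\to0$ by (4). Let $\Sigma_j$ be the covariance of block $j$ of $\mathbf G'$ given $\Omega$. Then
$$
h(\mathbf Y\mid\Omega)\ge\sum_k\mathbb EW_k+n\log(\pi e)+\sum_j\mathbb E\log\det\Sigma_j-n\Delta_N.
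$$

Consider a block without ties. Up to a phase determined by $\Omega$, the variable $G_k'$ differs from $H_{2,k}$ (if $k\in S$) or from $H_{3,k}$ (if $k\notin S$) by a term of conditional mean square at most $2e^{-\tau}$. There are finitely many limiting covariance matrices $K_2[B]\oplus K_3[B^c]$, all positive definite. By continuity and (3),
$$
\log\det\Sigma_j\ge|S_j|\log\epsilon_2^2+\log\det K_3[S_j^c]-o(1).
$$
In a block with a tie, the same inequality holds with error $N\log(1/\epsilon^2)$, because $\det\Sigma_j\ge\epsilon^{2N}$ and the first two terms on the right are nonpositive. The expected number of such blocks is at most $np$. By (19),
$$
h(\mathbf Y\mid\Omega)\ge\sum_k\mathbb EW_k+n\log(\pi e\epsilon_3^2)+m\log\epsilon_2^2+\bar D-n(\Delta_N+o(1)). \tag{20}
$$
Combining (15) and (20) with $I(M;\mathbf Y)\le I(\Omega;\mathbf Y)$ bounds the cut around the receiver:
$$
I(M;\mathbf Y)\le n\chi_3+h(\tilde{\mathbf W})+m\log\frac1{\epsilon_2^2}-\bar D+n(\Delta_N+o(1)). \tag{21}
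$$

For the other cut, let $Q_S=(Q_k)_{k\in S}$ and $\Xi=(\mathbf Y_r,S,Q_S)$. Then $\Xi$ is a function of $\Omega$. Condition on a value of $\Xi$.

- For $k\in S$, the entropy of $Y_k$ is at most $\log(\pi e)+\hat W_k$, by (18).
- For $k\notin S$, we have $(1+|X_k|^2)/|X_{r,k}|^2\le1/(e^\tau-1)$. Within block $j$, the vector $(Y_k/X_{r,k})_{k\notin S}$ therefore has covariance at most $K_3[S_j^c]+N(e^\tau-1)^{-1}I$.

We add the Gaussian entropy bounds, average, and use $\hat W_k\le W_k+1$ and $\log|X_{r,k}|^2\le W_k$. This gives
$$
h(\mathbf Y\mid\Xi)\le\sum_k\mathbb EW_k+n\log(\pi e\epsilon_3^2)+m+\bar D+n\,o(1). \tag{22}
$$
Furthermore,
$$
I(\Omega;\mathbf Y\mid\mathbf Y_r)\le\mathsf H(S\mid\mathbf Y_r)+\mathsf H(Q_S\mid S)+h(\mathbf Y\mid\Xi)-h(\mathbf Y\mid\Omega).
$$
Insert (20) and (22), and use (17) together with (16) for $B=S$. We obtain
$$
I(M;\mathbf Y)\le n\chi_1+\sum_kh(\tilde U_k\mid V_k,T_k)+\mathsf H(S)+\mathsf H(Q_S\mid S)+m\log\frac e{\epsilon_2^2}+n(\Delta_N+o(1)). \tag{23}
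$$

The set $S$ may favor unusual values of $H_1$, so $\mathsf H(Q_S\mid S)$ need not be bounded by $m\mathsf H(Q_1)$. The next lemma charges this effect to a small multiple of $\mathsf H(S)$.

**Lemma 2.** *We have*
$$
\mathsf H(Q_S\mid S)\le\kappa\mathsf H(S)+m\log\bigl(64\kappa^{-2}(3+\log(1/\epsilon_1))\bigr)+n\,o(1).
$$

*Proof:* See Appendix I. ∎

### D. Combining the cuts

Let $\omega_k=\log((W_k+\tau)/\Lambda)$. Apply Lemma 1 to $\tilde U_k$, with $(\eta,V)=(1,V_k)$ when $T_k=0$ and with $(\eta,V)=(\kappa,L)$ when $T_k=1$. Since $U_k,V_k\le W_k$,
$$
h(\tilde U_k\mid V_k,T_k)\le\log\Lambda+\mathbb E\Bigl[(1-\kappa T_k)\omega_k+T_k\log\frac1\kappa\Bigr]+o(1). \tag{24}
$$
For the receiver, we start from
$$
h(\tilde{\mathbf W})\le(1-\kappa)\sum_kh(\tilde W_k)+\kappa\Bigl(\mathsf H(S)+\sum_kh(\tilde W_k\mid T_k)\Bigr).
$$
Apply Lemma 1 with $V=L$. Take $\eta=1$ in the terms conditioned on $T_k=1$, and $\eta=1/s$ in all other terms. Then
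$$
h(\tilde{\mathbf W})\le n\log\Lambda+\kappa\mathsf H(S)+\sum_k\mathbb E\Bigl[(1-\kappa T_k)\Bigl(\log s-\frac{1-s}s\,\omega_k\Bigr)\Bigr]+n\,o(1). \tag{25}
$$

Now add $1-s$ times (23) to $s$ times (21), and insert (24), (25), and Lemma 2. The terms containing $\omega_k$ cancel. We have
$$
(1-s)\chi_1+s\chi_3+s\log s=\chi^*,\qquad \kappa s\log(1/s)\le1-s,\qquad 64e^2<500.
$$
Consequently,
$$
I(M;\mathbf Y)\le n(\log\Lambda+\chi^*)+\beta\mathsf H(S)+m\log\frac{b^{1-s}}{\epsilon_2^2}-s\bar D+n(\Delta_N+o(1)). \tag{26}
$$

### E. Maximizing over the law of $S$

We have $\mathsf H(S)\le\sum_j\mathsf H(S_j)$. For every positive function $f$, Jensen's inequality gives $\mathsf H(S_j)+\mathbb E\log f(S_j)\le\log\sum_Bf(B)$. Letting $\mathrm{SNR}\to\infty$ in (14) and (26), we find that, for every $N$,
$$
\chi\le\chi^*+\frac\beta N\log\Phi_N+\Delta_N,\qquad
\Phi_N=\sum_{B\subseteq\{1,\dots,N\}}\Bigl(\frac{b^{1-s}}{\epsilon_2^2}\Bigr)^{|B|/\beta}D(B)^{-s/\beta}. \tag{27}
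$$
By (3), $D(B)\ge\epsilon_3^{-2|B|}$. The binomial theorem and $N\to\infty$ now prove (10).

For the second claim, Jacobi's identity $\det K_3[B^c]=\det K_3\cdot\det(K_3^{-1}[B])$ and (3) give $D(B)\ge\det(K_3^{-1}[B])$. Since $\theta\le s/\beta$, the two lower bounds on $D(B)$ imply
$$
\Phi_N\le\sum_Bz^{|B|}\bigl(\det K_3^{-1}[B]\bigr)^{-\theta},\qquad z=\bigl(b^{1-s}\epsilon_3^{2(s-\theta\beta)}/\epsilon_2^2\bigr)^{1/\beta}. \tag{28}
$$
Condition (11) says exactly that $\Gamma z<1$.

**Lemma 3.** *Assume (9), $\theta>a/(1-a)$, and $0<z<1/\Gamma$. Then the sum in (28) is $e^{o(N)}$ as $N\to\infty$.*

*Proof:* See Appendix II. ∎

Letting $N\to\infty$ in (27) gives $\chi\le\chi^*$, which completes the proof of Theorem 1.

## VI. Proof of Theorem 2

We use the following form of decode-and-forward for channels with memory.

**Proposition 1 ([1, Prop. 2]).** *Let the pairs $(X_k,X_{r,k})$ be i.i.d., with any joint law satisfying the peak constraints, and independent of the fading and the noise. Then the rate*
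$$
\lim_{n\to\infty}\tfrac1n\min\{I(\mathbf X;\mathbf Y_r\mid\mathbf X_r),\ I(\mathbf X,\mathbf X_r;\mathbf Y)\}
$$
*is achievable.*

In this section, $L=\log\min\{A^2,A_r^2\}$, the variables $U,V,W$ are log-powers normalized by $L$, and the matrices $K_\ell$ are $n\times n$.

Fix $0<r\le1$ and $0\le\delta<1$. Let $V$ have distribution function $v^{1/r}$ on $(0,1)$, and let $T$ be an independent Bernoulli($\delta$) variable. Given $(V,T)$, let $U$ be uniform on $(0,V)$ if $T=0$ and uniform on $(V,1)$ if $T=1$. Choose
$$
|X|^2=e^{LU},\qquad|X_r|^2=e^{LV},
$$
with independent uniform phases. Put $W=\max\{U,V\}$ and $W'=\min\{U,V\}$.

Direct integration gives $\mathbb E\log V=-r$ and $h(V)=1-r+\log r\le0$. The density of $V$ is at most $1/r$, so $\mathbb E\log(1-V)\ge-1/r$. Hence, with $g_1=\delta\log(1/\delta)$ and $0\log(1/0)=0$,
$$
h(U\mid V)\ge-r+g_1-\delta/r,\qquad h(W\mid T)\ge1-r+\log r-\delta/r. \tag{29}
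$$

### A. Lower bound on $I(\mathbf X;\mathbf Y_r\mid\mathbf X_r)$

Conditioning on the fading and the noise, and using equality in (15), gives
$$
\tfrac1nh(\mathbf Y_r\mid\mathbf X_r)\ge-\gamma+\log(\pi L)+L\,\mathbb EU+h(U\mid V).
$$
By the concavity of $\log\det$,
$$
\tfrac1nh(\mathbf Y_r\mid\mathbf X,\mathbf X_r)\le L\,\mathbb EU+\log(\pi e)+\tfrac1n\log\det\bigl(K_1+\mathbb E[e^{-LU}]I\bigr).
$$
Since $\mathbb E[e^{-LU}]\to0$ as $L\to\infty$, (4) yields
$$
\liminf_{n\to\infty}\tfrac1nI(\mathbf X;\mathbf Y_r\mid\mathbf X_r)\ge\log L+\chi_1+h(U\mid V)-o(1). \tag{30}
$$

### B. Lower bound on $I(\mathbf X,\mathbf X_r;\mathbf Y)$

Write $\mathcal H=(H_2,H_3,Z)$ for the fading and noise at a single time. The outputs are independent given all fading, all noise, and $\mathbf T$. Therefore $h(\mathbf Y)\ge n\,h(Y\mid T,\mathcal H)$.

Fix a positive integer $q$ and let $J=\lceil2^qW\rceil$. As $L\to\infty$, the variable $L^{-1}\log|Y|^2$ tends to $W$ in probability. Since $W$ has a density, Fano's inequality gives $\mathsf H(J\mid Y)=o(1)$. Hence
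$$
\begin{aligned}
h(Y\mid T,\mathcal H)&\ge\mathsf H(J\mid T)+h(Y\mid T,\mathcal H,J)-o(1)\\
&\ge\mathsf H(J\mid T)+h(W\mid T,J,W')-\gamma+\log(\pi L)+L\,\mathbb EW-o(1),
\end{aligned}
$$
where the second step conditions on the weaker input. The first two terms in the last line add up to $h(W\mid T)-I(W;W'\mid T,J)$. Because $I(W;W'\mid T)=I(U;V\mid T)$ is finite,
$$
I(W;W'\mid T,J)=I(W;W'\mid T)-I(J;W'\mid T)\to0\qquad\text{as }q\to\infty.
$$
As $q$ is arbitrary, we conclude that
$$
\tfrac1nh(\mathbf Y)\ge-\gamma+\log(\pi L)+L\,\mathbb EW+h(W\mid T)-o(1). \tag{31}
$$

Next, divide each $Y_k$ by the stronger input at time $k$. Let $\Sigma$ be the covariance of the resulting vector given the inputs, and let $S=\{k:T_k=1\}$. Averaging over the independent phases removes the cross terms, so
$$
\mathbb E[\Sigma\mid S]\preceq(K_3[S^c]+\xi I)\oplus(K_2[S]+\xi I).
$$
Here $\xi$ is the largest value of $\mathbb E[e^{-L|U-V|}+e^{-LW}\mid T]$, and it vanishes as $L\to\infty$. Concavity of $\log\det$ and Hadamard's inequality give
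$$
\tfrac1nh(\mathbf Y\mid\mathbf X,\mathbf X_r)\le L\,\mathbb EW+\log(\pi e)+\xi+\tfrac1n\mathbb E\log\det K'[S^c], \tag{32}
$$
where $K'=K_3+\xi I$. If $\delta>0$ and $x>0$, expansion into principal minors shows that
$$
\mathbb E\bigl[(x/\delta)^{|S|}\det K'[S^c]\bigr]=\det\bigl((1-\delta)K'+xI\bigr)\le\det(K'+xI).
$$
By Jensen's inequality, $\mathbb E\log\det K'[S^c]\le\log\det(K'+xI)+n\delta\log(\delta/x)$. Together with (4), (31), and (32), this yields
$$
\liminf_{n\to\infty}\tfrac1nI(\mathbf X,\mathbf X_r;\mathbf Y)\ge\log L+\chi_3+h(W\mid T)-g_3-o(1), \tag{33}
$$
where $g_3=\psi(x)+\delta\log(\delta/x)$. If $\delta=0$, then $S$ is empty and (33) holds with $g_3=0$.

### C. Choosing $r$ and $\delta$

We have $\chi_3+1=\chi_1-\log s$. Proposition 1, (29), (30), and (33) therefore give
$$
\liminf_{\mathrm{SNR}\to\infty}\{C-\log\log\mathrm{SNR}\}\ge\chi_1-r-\frac\delta r+\min\Bigl\{g_1,\ \log\frac rs-g_3\Bigr\}. \tag{34}
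$$
For $\delta=0$ and $r=\min\{s,1\}$, the right side equals $\chi^*$.

Now let $s<1$. Put $\delta=e^{-3-1/s}x^s$ and suppose that $\psi(x)\le\delta$. For $x<1$, the sum $g=g_1+g_3$ satisfies
$$
0\le g=\psi(x)+\delta\log(1/x)\le\delta\log(e/x).
$$
Hence there is an $x_s\in(0,1)$, depending only on $s$, such that $g^2\le\delta$ and $se^g\le1$ whenever $x\le x_s$. Choose $r=se^g$, which makes the two terms of the minimum equal. Since $e^g\le1+g+g^2$, the right side of (34) exceeds $\chi^*$ by at least
$$
g_1-sg-g^2-\frac\delta s=\delta\log\frac{x^s}\delta-s\psi(x)-g^2-\frac\delta s\ge\delta.
$$
This proves (12) with $c_s=\min\{x_s,e^{-3-1/s}\}$, and with it Theorem 2.

## VII. Conclusion

For $s=\epsilon_3^2/(e\epsilon_1^2)<1$, the fading number of the noncoherent relay channel is at least $\chi_1-s$. When the relay–receiver spectrum has a zero of order above $1/s$ and its prediction error is small enough, no scheme does better. When the spectrum is bounded away from zero apart from finitely many zeros of lower order, it pays to let the transmitter overpower the relay at rare random times. For $\epsilon_1\le\epsilon_3$, the worst-case loss relative to full cooperation is exactly $1/e$ nats.

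The constants in (11) have not been optimized. We have not settled the case of a zero of order exactly $1/s$, nor found the exact fading number in general when it exceeds $\chi^*$.

## Appendix I: Proof of Lemma 2

We may assume that $m>0$. Put $\varrho=\mathsf H(S)/m$ and $l=\log(1/\epsilon_1)$.

We use a selection inequality of the kind studied by Russo and Zou [10]. Suppose that nonnegative random variables $\Psi_B$ satisfy $\mathbb Ee^{\Psi_B}\le g^{|B|}$ for every fixed $B\subseteq\{1,\dots,n\}$. Jensen's inequality gives $\mathbb E[\Psi_B\mid S=B]\le\log\bigl(g^{|B|}/\Pr(S=B)\bigr)$. Averaging over $B$ yields
$$
\mathbb E\Psi_S\le m(\varrho+\log g). \tag{35}
$$

Let $\tilde H_k=H_{1,k}+Z_k'$, where the $Z'_k$ are i.i.d. standard complex Gaussian and independent of everything else. Since $Q_S$ is a function of $\Omega$,
$$
\mathsf H(Q_S\mid S)\le I(\Omega;\tilde H_S\mid S)+\mathsf H(Q_S\mid\tilde H_S,S). \tag{36}
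$$

*The first term.* For fixed $B$, let $R_B$ be the covariance of $\tilde H_B$, and put $\Upsilon_B=R_B^{-1/2}\tilde H_B$. Then $\det R_B\le2^{|B|}$ and $\mathbb E\exp(\|\Upsilon_B\|^2/2)=2^{|B|}$. By (35), $\mathbb E\|\Upsilon_S\|^2\le2m(\varrho+1)$. Comparison with an i.i.d. Gaussian density of variance $2(\varrho+1)$ gives $h(\Upsilon_S\mid S)\le m\log(2\pi e(\varrho+1))$. Since $h(\tilde H_S\mid\Omega)=m\log(\pi e)$, it follows that
$$
I(\Omega;\tilde H_S\mid S)\le m\log\bigl(4(\varrho+1)\bigr). \tag{37}
$$

*The second term.* Put $J_k=Q_k-\lfloor\log(1+|\tilde H_k|^2)\rfloor$. The function $t\mapsto\log(1+t^2)$ is 1-Lipschitz, so
$$
|J_k|\le1+2\log\bigl(1+1/|G_k|\bigr)+\bigl||G_k|-|H_{1,k}|\bigr|+|Z'_k|.
$$
We sum over $k\in S$ and bound the expectations of the last three terms in turn.

- A circularly-symmetric Gaussian variable of variance at least $\epsilon_1^2$, shifted by any constant, has mean reciprocal modulus at most $\sqrt\pi/\epsilon_1$. Successive conditioning therefore gives $\mathbb E\prod_{k\in B}(1+1/|G_k|)\le(3/\epsilon_1)^{|B|}$. By (35), this term contributes at most $2m(\varrho+l+\log3)$.
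- If $k\in S$ is not a tie, then $U_k>\tau$, and $\bigl||G_k|-|H_{1,k}|\bigr|\le e^{-\tau/2}(|H_{1,k}|+|Z_{r,k}|)$. On the ties we use the Cauchy–Schwarz inequality. The total is at most $2n(e^{-\tau/2}+\sqrt p)$, which is $n\,o(1)$ by (19).
- The last term contributes at most $m$, by independence.

Thus $\mathbb E\sum_{k\in S}|J_k|\le mt+n\,o(1)$, where $t=2\varrho+2l+5$. Compare with the distribution on the integers proportional to $e^{-|j|/t}$, whose normalizing sum is at most $1+2t$. This gives
$$
\mathsf H(Q_S\mid\tilde H_S,S)\le m\log\bigl(e(1+2t)\bigr)+n\,o(1)\le m\log\bigl(4e(\varrho+1)(3+l)\bigr)+n\,o(1). \tag{38}
$$

Finally, the inequality $\log y\le y-1$ at $y=\kappa(\varrho+1)/2$, together with $\kappa\le1$, gives
$$
2\log(\varrho+1)\le\kappa\varrho+\log\frac4{e\kappa^2}.
$$
Substituting this into (36)–(38) proves the lemma. ∎

## Appendix II: Proof of Lemma 3

Write $K=K_3$. For $t\notin B$, the Schur complement formula gives
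$$
v(t\mid B):=\frac{\det K^{-1}[B\cup\{t\}]}{\det K^{-1}[B]}=\min\bigl\{u^*K^{-1}u:\ u_t=1,\ \operatorname{supp}u\subseteq B\cup\{t\}\bigr\}. \tag{39}
$$
Dropping the support constraint shows that $v(t\mid B)\ge1/K_{tt}=1$. We show that, for every $B$, few indices $t$ have a small value of $v(t\mid B)$.

Fix $x\in(0,1]$ and put $P=x(K+xI)^{-1}$. Then $P\preceq I$ and $P\preceq xK^{-1}$. Consider the process obtained by adding white noise of variance $x$ to $\{H_{3,k}\}$. The error in estimating its $t$-th sample from the other $N-1$ samples is $x/P_{tt}$. Kolmogorov's interpolation formula [13] states that the error given all other samples of the process is
$$
\Bigl(\int_{-1/2}^{1/2}\frac{d\lambda}{F_3'(\lambda)+x}\Bigr)^{-1}=\frac x{\mu(x)}.
$$
Hence $P_{tt}\to\mu(x)$ as $\min\{t,N-t\}\to\infty$. Call $t$ *exceptional* if $P_{tt}<\frac23cx^a$, and let $d_N(x)\le N$ be the number of exceptional indices. By (9), $d_N(x)$ stays bounded as $N\to\infty$ for each fixed $x$.

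Let $e_k$ be the standard basis vectors, and let $\Pi$ be the orthogonal projection onto the span of $\{P^{1/2}e_k:k\in B\}$. From (39) and the two bounds on $P$,
$$
x\,v(t\mid B)\ge P_{tt}-\|\Pi P^{1/2}e_t\|^2,\qquad\sum_t\|\Pi P^{1/2}e_t\|^2=\operatorname{tr}(\Pi P\Pi)\le|B|.
$$
If $t$ is not exceptional and $v(t\mid B)\le\frac13cx^{a-1}$, then $\|\Pi P^{1/2}e_t\|^2\ge\frac13cx^a$. There are at most $3|B|/(cx^a)$ such indices.

For $y\ge1$, take $x=x_y=(c/(3y))^{1/(1-a)}$. This is at most one because $c\le\mu(1)\le1$. We obtain
$$
\#\{t\notin B:v(t\mid B)\le y\}\le(3/c)^{1/(1-a)}\,y^{a/(1-a)}\,|B|+d_N(x_y).
$$
Integrating against $\theta y^{-\theta-1}dy$ over $[1,\infty)$ gives
$$
\sum_{t\notin B}v(t\mid B)^{-\theta}\le\Gamma\,(|B|+\bar d_N),\qquad \bar d_N=\frac1\Gamma\int_1^\infty\theta y^{-\theta-1}d_N(x_y)\,dy. \tag{40}
$$
The number $\bar d_N$ does not depend on $B$, and $\bar d_N/N\to0$ by dominated convergence.

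Let $E_i=\sum_{|B|=i}(\det K^{-1}[B])^{-\theta}$, so that $E_0=1$. A set of size $i+1$ arises in $i+1$ ways by adding an element to a set of size $i$. Therefore (40) implies
$$
(i+1)E_{i+1}\le\Gamma\,(i+\bar d_N)E_i.
$$
By induction and the binomial series,
$$
1\le\sum_{i=0}^Nz^iE_i\le\sum_{i\ge0}\frac{\bar d_N(\bar d_N+1)\cdots(\bar d_N+i-1)}{i!}(\Gamma z)^i=(1-\Gamma z)^{-\bar d_N}=e^{o(N)}. \qquad\blacksquare
$$
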